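\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When Does Tree Boosting Overfit at the Optimal Rate?\\ Row Subsampling and the Delocalization of Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

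\begin{document}
\maketitle

\begin{abstract}
Su, Li and Liu argue that greedy selection confines label noise to a few features, so that boosting run to interpolation has excess risk of order $\sigma^2/\log(p/n)$. They leave adaptively grown trees open. We show that the row subsampling in Friedman's stochastic gradient boosting removes this logarithmic barrier. We analyze the algorithm with greedy CART trees of any fixed depth, a small learning rate $\nu$ and a subsampling fraction $\rho<1$, on $n$ samples of $p$ independent discrete features. For any regression function, once an early iterate is accurate, continuing to interpolation adds at most
\[
\sigma^2\Bigl(\nu+\frac1n+\frac{n}{p^{(1-\rho)/(1+\rho)}}\Bigr)
\]
to its error, up to polylogarithmic factors. At $\rho=1/\log p$ the last term is the linear rate $n/p$ of $\ell_2$ interpolation. When $p$ is a sufficiently large power of $n$, the interpolating ensemble is therefore minimax optimal, up to logarithms, for $\ell_1$-bounded linear signals, for sparse additive signals (with stumps), and for a class of interactions. No early stopping is needed. Lower bounds show that the term $\nu$ is necessary and that, for stumps, so are the term $n/p$ and the subsampling itself. The proof combines the noise sensitivity of the best split with a transportation inequality over the columns of the design.
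\end{abstract}

\section{Introduction}

A predictor can fit noisy labels exactly and still be accurate \citep{bartlett}, but its accuracy depends on where it stores the noise. With $p\gg n$ isotropic features, the minimum $\ell_2$-norm interpolant spreads the noise over all features at a cost of $\sigma^2n/p$, and fails to learn a sparse signal. The minimum $\ell_1$-norm interpolant learns the signal, but stores the noise in $n$ features at a cost of $\sigma^2/\log(p/n)$ \citep{muthukumar,wang}.

Su, Li and Liu \citep{su} use the second estimator as a model of $\ell_2$-Boosting. They conclude that noise localization is a structural property of greedy selection, and they turn to early stopping to recover minimax rates. An experiment with XGBoost suggests to them that adaptive trees pay the same penalty. They pose the risk analysis of such trees as an open problem.

Tree boosting has a standard ingredient that this picture omits: each tree can be fitted to a fresh random subset of the rows \citep{friedman02,xgboost}. Three difficulties arise in following the resulting algorithm to interpolation.
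\begin{itemize}
\item \textbf{No Variational Description:} A greedy tree is not the best tree of its depth, so the algorithm is not a steepest descent. There is no convex program to which Gaussian comparison could be applied.
\item \textbf{Reuse of the Data:} A polynomially small risk requires polynomially more trees than samples. The residual then depends on the entire design, and each tree is a discontinuous function of the residual.
\item \textbf{Polynomial Precision:} The value of a maximum over $p$ splits has relative fluctuations of order $1/\log p$. To get past the logarithmic rate, the mean update must be determined far more precisely.
\end{itemize}
We ask: \textbf{\textit{can greedy tree boosting interpolate noisy labels and still be nearly as accurate as it is with the best early stopping?}} With row subsampling it can. Our contributions are as follows.
\begin{itemize}
\item \textbf{A Polynomially Small Cost of Interpolation:} For every regression function, an accurate early iterate is followed only by accurate iterates, up to and including the interpolant. Up to logarithms, the added error is $\sigma^2(\nu+1/n+n/p^{(1-\rho)/(1+\rho)})$. The bound holds however small the learning rate is (Theorem~\ref{thm:main}).
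\item \textbf{Minimax Rates without Early Stopping:} Up to logarithms, the interpolant attains the rate $n^{-1/2}$ for $\ell_1$-bounded signals, $s/n$ for $s$-sparse additive signals, and $1/n$ for a class of interactions (Theorem~\ref{thm:minimax}). The first of these is the rate that \citep{su} obtain in-sample by early stopping, under an assumed bound on the path.
\item \textbf{Lower Bounds:} The term $\nu$ cannot be removed. For stumps neither can the term $n/p$, and without subsampling the conclusion fails at every learning rate (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Related Work}

\subsection{Rates for Sparse Interpolation}
Muthukumar et al.\ \citep{muthukumar} show that every linear interpolant pays $\sigma^2n/p$. They attain this, plus the Lasso error, with a two-stage estimator that interpolates the Lasso residual in $\ell_2$. Wang et al.\ \citep{wang} determine the logarithmic risk of Basis Pursuit, and Chatterji and Long \citep{chatterji} give lower bounds for sparse interpolants. The closest upper bounds to ours are those of Donhauser et al.\ \citep{donhauser}. For Gaussian features and a $1$-sparse signal, they obtain nearly minimax rates by minimizing a norm strictly between $\ell_1$ and $\ell_2$. Barzilai and Shamir \citep{barzilai} treat more general norms and distributions. These results concern linear predictors, whereas ours concern the iterates of a greedy nonlinear algorithm.

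\subsection{Boosting and Subsampling}
Classical guarantees for boosting rely on early stopping \citep{zhangyu,buhlmann06}. Forward stagewise regression and the Lasso follow different paths in general \citep{hastie}, and we do not identify our limit with any minimum-norm solution. Limit theorems for boosted trees are known for softmax splits \citep{dombry} and for an averaged variant of boosting \citep{zhou}. Tiomoko \citep{tiomoko} shows that a randomized linear base learner adds variance proportional to the learning rate, which is the counterpart of our term $\nu$. The idea that subsampling smooths a hard selection rule is developed by B\"uhlmann and Yu \citep{bagging}; see \citep{koriyama} for bagged convex estimators.

\subsection{Interpolating Tree Ensembles}
Wyner et al.\ \citep{wyner} propose that boosting and random forests succeed by averaging many predictors that fit the noise in different ways. Theorem~\ref{thm:main} is a quantitative version of that proposal. Arnould et al.\ \citep{arnould} prove consistency of interpolating median forests. We know of no earlier polynomial rate for greedy gradient-boosted trees run to interpolation.

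\section{Preliminaries and Mathematical Setup}

\subsection{Notation}
For functions, $\ip fg=\E[f(x)g(x)]$ and $\|f\|^2=\ip ff$. For vectors in $\R^n$, $\ip vw_n=\frac1n\sum_iv_iw_i$ and $\|v\|_n^2=\ip vv_n$. Inside an empirical expression, a function stands for its vector of values on the sample. The Euclidean product and norm are $a\cdot b$ and $|a|$. The excess risk is $\cE(F)=\|F-f^*\|^2$. Throughout, $p\ge3$ and
\[
\ell=\log p,\qquad \Lambda=\frac{\log p}{\rho},\qquad q=p^{-(1-\rho)/(1+\rho)} .
\]

\subsection{Data Generation Model and Trees}

\begin{assumption}[Independent Discrete Features]\label{ass:data}
The coordinates of $x=(x^1,\dots,x^p)$ are independent. Each takes at least two real values, and each value it takes has probability at least $1/B$. We observe $n$ independent pairs with $y_i=f^*(x_i)+\epsilon_i$, where $\epsilon_i\sim N(0,\sigma^2)$ is independent of $x_i$.
\end{assumption}

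This includes independent continuous features binned at fixed population quantiles. We write $X$ for the design matrix, and also refer to the features as its \emph{columns}.

A \emph{cell} of depth $d$ is a set reached from the whole feature space by $d$ successive splits. A \emph{split} of a cell $A$ thresholds one coordinate and divides $A$ into two nonempty children. Its \emph{atom} $\psi$ is the function of mean zero and norm one that vanishes outside $A$, is constant on each child, and is positive on the right child. The atoms of a tree are orthonormal. For a binary feature $j$, the root atom is the standardized feature $\phi_j$.

\subsection{Stochastic Gradient Boosting}

\begin{definition}[Stochastic Gradient Boosting \citep{friedman02}]
Fix a depth $D$, a learning rate $\nu\in(0,1]$ and a fraction $\rho\in(0,1]$. Start from a function $F_0$, which may depend on the data. In round $k$:
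\begin{enumerate}
\item Keep each row independently with probability $\rho$.
\item Fit a CART tree \citep{cart} to the residual $r_k=y-F_k$ on the kept rows. Each cell of depth less than $D$ receives the split that most reduces the sum of squares, and each leaf predicts the mean residual of its kept rows.
\item Add $\nu$ times this tree to $F_k$ to obtain $F_{k+1}$.
\end{enumerate}
Ties are broken in a fixed order. A split must leave kept rows on both sides, and a cell with no such split is a leaf. If no row is kept, the tree is the constant mean of $r_k$.
\end{definition}

We run $K=\lceil n\ell/\nu\rceil$ such rounds. We will show that the training error of $F_K$ is smaller than every inverse power of $p$. To obtain an exact interpolant we keep all rows in the rounds after $K$, and call the limit $F_\infty$. This last stage moves the predictor by a superpolynomially small amount, and our upper bounds hold for both $F_K$ and $F_\infty$.

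\section{The Cost of Interpolation under Row Subsampling}

The main theorem makes no structural assumption on $f^*$.

\begin{theorem}[Interpolation Is Nearly as Good as Early Stopping]\label{thm:main}
Under Assumption~\ref{ass:data} there is a constant $C=C(B,D)$ with the following property. Let $\rho<1$, and let $\Delta$ satisfy
\[
\nu+\frac1n+\frac{n}{p^{(1-\rho)/(1+\rho)}}\;\le\;\Delta\;\le\;\Lambda^{-C}.
\]
Let $k_0$ be the first round in which both $\cE(F_k)$ and $\|F_k-f^*\|_n^2$ are at most $\sigma^2\Delta$. Outside an event of probability at most $C/\log^2p$, if $k_0\le K/2$, then:
\begin{enumerate}
\item[(i)] $\|y-F_K\|_n\le\sigma p^{-(\log p)/3}$, the limit $F_\infty$ exists, and $F_\infty(x_i)=y_i$ for all $i$;
\item[(ii)] $\cE(F_k)\le\Lambda^C\sigma^2\Delta$ for all $k_0\le k\le\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch and Techniques]
Write the centered residual as a multiple of $e+h$, where $e$ is the normalized noise and $h$ is a perturbation. The task is to keep $h$ small.
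\begin{itemize}
\item \textbf{Noise sensitivity.} The scores of a split on two independent subsamples have correlation $\rho$. Both reach the winning level $\sqrt{2\log p}$ with probability about $p^{-2/(1+\rho)}$. Hence two trees fitted to noise share a feature with probability at most about $q$, and their average is small on test points.
\item \textbf{A dichotomy.} With few exceptions, a tree either behaves like a tree fitted to pure noise, or reduces $\|h\|_n^2$ in proportion to its own squared norm. Trees of the second kind therefore have small total weight.
\item \textbf{Uniform drift.} Averaged over a fresh design, the tree is proportional to the residual on the training points. Marton's transportation inequality transfers this to the actual design, with a failure probability small enough for a union bound over all residuals. The error is quadratic in $h$, so it does not amplify.
\end{itemize}
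The noise-like trees thus sum to the noise vector on the sample, and to almost zero in $L^2$. Appendix~\ref{app:main} gives the full proof.
\end{proof}

\begin{remark}[Two Choices of $\rho$]
If $f^*=0$ and $F_0=0$, then $k_0=0$. At $\rho=1/2$ the pure-noise risk is then at most $\sigma^2(\nu+1/n+n/p^{1/3})$, up to logarithms. At $\rho=1/\log p$ we have $q\le e^2/p$ and $\Lambda=\log^2p$, and the bound becomes $\sigma^2(\nu+1/n+n/p)$. For every fixed $\rho<1$, polynomial rates are available once $p$ is a large enough power of $n$.
\end{remark}

\section{Minimax Rates without Early Stopping}

We now verify the condition $k_0\le K/2$ for three classes of signals.

\begin{theorem}[Risk of the Interpolating Ensemble]\label{thm:minimax}
Fix $B$, $D$ and $R\ge1$. Let Assumption~\ref{ass:data} hold, and let $F_0=0$, $\rho<1$ and $p^{-10}\le\nu\le1/n$. Consider any of the following cases.
\begin{enumerate}
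\item[(a)] The features are binary and $f^*=\sum_j\beta_j\phi_j$ with $\sum_j|\beta_j|\le R\sigma$. Put $\mathfrak m=n^{-1/2}$.
\item[(b)] $D=1$, $f^*$ is a sum of $s$ centered functions of one coordinate each, $1\le s\le\sqrt n/\Lambda^2$, and $\|f^*\|\le R\sigma$. Put $\mathfrak m=s/n$.
\item[(c)] The features are binary, $f^*$ depends on at most $D$ of them, and $\|f^*\|\le R\sigma$. Every cell of depth less than $D$ on which $f^*$ is not constant has an atom with $|\ip{f^*}{\psi}|\ge\sigma/R$. Put $\mathfrak m=1/n$.
\end{enumerate}
There is $C=C(B,D,R)$ such that, if $\mathfrak m+nq\le\Lambda^{-C}$, then with probability at least $1-C/\log^2p$ conclusion (i) of Theorem~\ref{thm:main} holds and
\[
\max\{\cE(F_K),\cE(F_\infty)\}\le\Lambda^C\sigma^2\Bigl(\mathfrak m+\frac{n}{p^{(1-\rho)/(1+\rho)}}\Bigr).
\]
\end{theorem}

\begin{proof}[Proof Sketch and Techniques]
In the early rounds each tree is nearly greedy for the population residual. The difficulty is in (a), where trees of depth at least two can create interactions that later trees might never find. We show that a greedy tree explains at least as much variance as the $D$ largest main effects together. This keeps the residual close to the $\ell_1$ ball of linear functions. See Appendix~\ref{app:minimax}.
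\end{proof}

\begin{remark}[Optimality]
Up to logarithms, $\sigma^2\mathfrak m$ is the minimax rate over $\ell_1$ balls in (a) \citep{raskutti}, and the parametric rate in (b) and (c). At $\rho=1/\log p$ the term $nq$ is $O(\mathfrak m)$ once $p\ge n^{3/2}$ in (a), and once $p\ge n^2$ in all three cases. At $\rho=1/2$ it suffices that $p\ge n^6$. The choices of $\rho$, $\nu$ and $K$ use no knowledge of $\sigma$, $R$ or $s$. The condition in (c) is related to sufficient impurity decrease \citep{chi}, and holds for example for conjunctions.
\end{remark}

\section{Lower Bounds}

\begin{theorem}[Many Trees and Subsampling Are Necessary]\label{thm:lower}
Let Assumption~\ref{ass:data} hold with $f^*=0$. There are $C,c>0$, depending on $B$ and $D$, such that if $n\ge\ell^C$ and $p\ge n\ell^C$, the following hold with probability at least $1-C/\log^2p$.
\begin{enumerate}
\item[(a)] Every sum $F$ of $N$ trees of depth at most $D$ with $\|y-F\|_n\le\sigma/2$ satisfies
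\[
\cE(F)\ge\frac{c\,\sigma^2n}{\min(N,p^D)\log p}.
\]
\item[(b)] If $D=1$, $\rho=1$ and $F_0=0$, then $\sup_k\cE(F_k)\ge\sigma^2(\log p)^{-C}$ for every $\nu\in(0,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch and Techniques]
Part (a) counts coefficients, in the spirit of \citep{muthukumar,chatterji}. In (b), the stumps keep returning to the roughly $n$ columns most correlated with the noise. See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}[Matching Bounds]
In the setting of Theorem~\ref{thm:main} with $f^*=F_0=0$, taking $N=K$ in (a) gives $\cE(F_K)\ge c\sigma^2\nu/\log^2p$. For stumps with $\rho=1/\log p$ and $p\le n^2$, the risk of $F_K$ is thus of order $\sigma^2(\nu+n/p)$, up to logarithms. Part (b) shows that Theorem~\ref{thm:main}(ii) has no polynomial analogue at $\rho=1$.
\end{remark}

\section{Conclusion and Discussion}

\subsection{Conclusion}
Greedy selection does not by itself localize noise. A split that carries signal keeps its advantage on every subsample, whereas the best split for noise changes from one subsample to the next. Stochastic gradient boosting therefore selects the signal as an $\ell_1$ method does and spreads the noise as an $\ell_2$ method does. This lets it interpolate at nearly minimax rates.

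\subsection{Discussion: What Remains Open}
Our results need independent discrete features, fixed depth and $p\gg n$. The powers of $\log p$ are not optimized, so the bounds give no numerical prediction at moderate sample sizes, and we report no experiments. We do not know whether the exponent $(1-\rho)/(1+\rho)$ is optimal for fixed $\rho$. Exact interpolation uses full-sample rounds after time $K$, and we do not analyze subsampling continued forever. Finally, Theorem~\ref{thm:lower}(b) covers only stumps and only the worst iterate. The rate for deeper trees without subsampling is not determined here.

\begin{thebibliography}{99}\small
\bibitem{arnould} L. Arnould, C. Boyer, E. Scornet. Is interpolation benign for random forest regression? \emph{AISTATS}, 2023.
\bibitem{bartlett} P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. \emph{PNAS} 117, 2020.
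\bibitem{barzilai} D. Barzilai, O. Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675, 2026.
\bibitem{bentkus} V. Bentkus. A Lyapunov-type bound in $\R^d$. \emph{Theory Probab. Appl.} 49, 2005.
\bibitem{blm} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford, 2013.
\bibitem{cart} L. Breiman, J. Friedman, R. Olshen, C. Stone. \emph{Classification and Regression Trees}. Wadsworth, 1984.
\bibitem{buhlmann06} P. B\"uhlmann. Boosting for high-dimensional linear models. \emph{Ann. Statist.} 34, 2006.
\bibitem{bagging} P. B\"uhlmann, B. Yu. Analyzing bagging. \emph{Ann. Statist.} 30, 2002.
\bibitem{chaos} S. Chatterjee. \emph{Superconcentration and Related Topics}. Springer, 2014.
\bibitem{chatterji} N. Chatterji, P. Long. Foolish crowds support benign overfitting. \emph{JMLR} 23, 2022.
\bibitem{xgboost} T. Chen, C. Guestrin. XGBoost: A scalable tree boosting system. \emph{KDD}, 2016.
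\bibitem{chi} C.-M. Chi, P. Vossler, Y. Fan, J. Lv. Asymptotic properties of high-dimensional random forests. \emph{Ann. Statist.} 50, 2022.
\bibitem{dombry} C. Dombry, J.-J. Duchamps. A functional central limit theorem for kernel gradient flow and infinitesimal gradient boosting. arXiv:2606.25494, 2026.
\bibitem{donhauser} K. Donhauser, N. Ruggeri, S. Stojanovic, F. Yang. Fast rates for noisy interpolation require rethinking the effects of inductive bias. \emph{ICML}, 2022.
\bibitem{foucart} S. Foucart, H. Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{friedman02} J. Friedman. Stochastic gradient boosting. \emph{Comput. Statist. Data Anal.} 38, 2002.
\bibitem{hastie} T. Hastie, J. Taylor, R. Tibshirani, G. Walther. Forward stagewise regression and the monotone lasso. \emph{Electron. J. Stat.} 1, 2007.
\bibitem{koriyama} T. Koriyama, P. Patil, J.-H. Du, K. Tan, P. Bellec. Precise asymptotics of bagging regularized M-estimators. arXiv:2409.15252, 2024.
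\bibitem{marton} K. Marton. A measure concentration inequality for contracting Markov chains. \emph{Geom. Funct. Anal.} 6, 1996.
\bibitem{muthukumar} V. Muthukumar, K. Vodrahalli, V. Subramanian, A. Sahai. Harmless interpolation of noisy data in regression. \emph{IEEE J. Sel. Areas Inf. Theory} 1, 2020.
\bibitem{raskutti} G. Raskutti, M. Wainwright, B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inf. Theory} 57, 2011.
\bibitem{su} Y. Su, J. Li, Y. Liu. When does $\ell_2$-Boosting overfit benignly? High-dimensional risk asymptotics and the $\ell_1$ implicit bias. arXiv:2605.06314, 2026.
\bibitem{tiomoko} M. Tiomoko. Small steps or many trees? An exact theory of boosting in high dimensions. arXiv:2612.10720, 2026.
\bibitem{tropp} J. Tropp. Greed is good: Algorithmic results for sparse approximation. \emph{IEEE Trans. Inf. Theory} 50, 2004.
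\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge, 2018.
\bibitem{wang} G. Wang, K. Donhauser, F. Yang. Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. \emph{AISTATS}, 2022.
\bibitem{wyner} A. Wyner, M. Olson, J. Bleich, D. Mease. Explaining the success of AdaBoost and random forests as interpolating classifiers. \emph{JMLR} 18, 2017.
\bibitem{zhangyu} T. Zhang, B. Yu. Boosting with early stopping: Convergence and consistency. \emph{Ann. Statist.} 33, 2005.
\bibitem{zhou} Y. Zhou, G. Hooker. Boulevard: Regularized stochastic gradient boosted trees and their limiting distribution. \emph{JMLR} 23, 2022.
\end{thebibliography}

\appendix

\section{Full Proof of Theorem~\ref{thm:main}}\label{app:main}

By scaling, let $\sigma=1$. Constants $C,c$, and those in $O(\cdot)$, depend only on $B$ and $D$. We write $a\lesssim b$ for $a\le\Lambda^Cb$. Put $\omega=\Lambda^{-C_0}$ with $C_0$ large. No constant in the lemmas below depends on $C_0$, once it is large enough. Taking the constant of the theorem to be at least $3C_0$, we have $\Delta\le\omega^3$. Hence $n\ge\omega^{-3}$, $p\ge n\omega^{-3}$, and $\ell$ exceeds any given constant. Set
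\[
L=2^D-1,\qquad \zeta=\sqrt{\ell/(\rho n)},\qquad t^2=2\ell-8\log\ell,\qquad t_+^2=2\ell-6\log\ell .
\]
Then $e^{-t^2/2}=\ell^4/p$ and $t_+-t\ge1/\ell$. A \emph{full} tree has all its leaves at depth $D$, and so has $L$ atoms.

\subsection{Characters and Scores}

For each coordinate fix an orthonormal basis of its centered functions. A \emph{character} is a product of between $1$ and $2D$ basis functions on distinct coordinates, and these coordinates form its \emph{support}. The characters and the constant $1$ are orthonormal and bounded by $B^D$, and there are $O(p^{2D})$ of them. For $g$ in their span, $|g|_1$ is the sum of the absolute coefficients of the characters, excluding the constant.

Atoms, cell indicators, and products of two of these expand into $O(1)$ terms with bounded coefficients. An atom that splits on column $j$ has conditional mean zero given the other coordinates. It is therefore orthogonal to every function not involving $x^j$, and every character in its expansion has $j$ in its support.

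For $v\in\R^n$ let $\bar v$ be its mean and $v^\circ=v-\bar v$. Write $\epsilon^\circ=c_0e$ with $\|e\|_n=1$. With probability $1-O(1/p)$,
\[
\tfrac12\le c_0\le\tfrac32,\qquad \|e\|_\infty\le C\sqrt\ell,\qquad|\bar\epsilon|\le C\sqrt{\ell/n}.
\]
We condition on such an $\epsilon$. Let $\cW=\{e+h:\bar h=0,\ \|h\|_n\le\omega\}$. For $w=e+h\in\cW$ put $\eta=\eta(w)=n^{-1/2}+\|h\|_n^2$. Then
\begin{equation}\label{eq:flat}
\|w\|_\infty\le2\omega\sqrt n,\qquad \Bigl(\sum_iw_i^4\Bigr)^{1/2}\le C\ell n\eta .
\end{equation}
Let $\delta\in\{0,1\}^n$ indicate the kept rows, and define
\[
\ip vw_\delta=\frac1{\rho n}\sum_i\delta_iv_iw_i,\qquad Z^w(g)=\sqrt{\rho n}\,\ip wg_\delta .
\]
The \emph{score} of a split is $|Z^w(\psi)|$. We drop the superscript when it is clear. The symbols $\PP_\delta,\E_\delta$ refer to the subsample alone, and $\PP,\E$ to the design and the subsample together.

\begin{lemma}\label{lem:mgf}
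Fix $w\in\cW$. Let $Z,Z'$ be computed from the same design and two independent subsamples. If $g,g'$ have mean zero and are bounded by $\ell^2$, then
\[
\E\exp\bigl(Z(g)+Z'(g')\bigr)\le2\exp\Bigl(\tfrac12\bigl(\|g\|^2+\|g'\|^2+2\rho\ip g{g'}\bigr)\Bigr).
\]
\end{lemma}

\begin{proof}
The exponent is a sum over rows of independent centered terms, each bounded by $b=4\omega\ell^2/\sqrt\rho\le1$. Such a term $\xi$ satisfies $\E \exp\xi\le\exp((1+b)\E\xi^2/2)$. The variances sum to $\|w\|_n^2(\|g\|^2+\|g'\|^2+2\rho\ip g{g'})$, and $(1+b)\|w\|_n^2\le1+\ell^{-5}$.
\end{proof}

We use the following theorem of Bentkus \citep{bentkus}. If a sum of independent centered vectors $Y_i\in\R^d$ has identity covariance, then its law differs from the standard Gaussian law by at most $Cd^{1/4}\sum_i\E|Y_i|^3$ on every convex set.

\begin{lemma}[One Column]\label{lem:column}
Let $\xi_1,\dots,\xi_n$ be independent centered vectors in $\R^d$, $d\le B$, with identity covariance and $|\xi_i|\le\sqrt B$. Let $a,b\in\R^n$ satisfy
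\[
\bigl||a|^2-1\bigr|\le1/\ell,\qquad |b|\le C,\qquad a\cdot b=0,\qquad \alpha:=\Bigl(\sum_ia_i^4\Bigr)^{1/2}\le\ell^{-20}.
\]
For a unit vector $\theta$ put $\Xi=\sum_ia_i\xi_i$, $Z=\theta\cdot\Xi$ and $V=\sum_ib_i\,\theta\cdot\xi_i$. Then for $1\le y\le2\sqrt\ell$:
\begin{enumerate}
\item[(i)] $\PP(Z\ge y)\ge cy^{-1}e^{-y^2/2}$;
\item[(ii)] $\PP(Z\ge y,\ \Xi\in\cK)\le C(\kappa+\alpha)e^{-y^2/2}$ for every slab $\cK$ of width $\kappa$;
\item[(iii)] $|\E[ZV\one\{Z\ge y,\ \Xi\in\cK\}]|\le Cy^3\alpha\, e^{-y^2/2}$ for every convex set $\cK$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $\sum_i|a_i|^3+\sum_i|b_i|a_i^2\le C\alpha$. Let $\tilde\PP$ be the law tilted by $e^{yZ}$. Since $\log\E e^{yZ}=y^2/2+O(1)$, there is $c_y\in[c,C]$ such that, for every $H$,
\[
\E[H\one\{Z\ge y\}]=c_ye^{-y^2/2}\,\tilde\E[He^{-y(Z-y)}\one\{Z\ge y\}].
\]
Under $\tilde\PP$ the $\xi_i$ are independent, with means $ya_i\theta+O(y^2a_i^2)$ and covariances $I+O(y|a_i|)$. In particular $\tilde\E Z=y+O(1)$. Bentkus's theorem now gives (ii). Applied to the event $y\le Z\le y+1/y$, it gives (i).

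The function $ze^{-y(z-y)}$ decreases from $y$ on $[y,\infty)$, so it is $y$ times a mixture of indicators of intervals. For (iii) it therefore suffices to prove $|\tilde\E[V\one_\cK(\Xi)]|\le Cy^2\alpha$ for all convex $\cK$. Since $a\cdot b=0$, under $\tilde\PP$ we have
\[
\tilde\E V=O(y^2\alpha),\qquad \operatorname{Cov}(V,\Xi)=O(y\alpha).
\]
Divide the indices into two blocks, each with $\sum a_i^2\ge1/3$. Write $\Xi=\Xi_1+\Xi_2$ and $V-\tilde\E V=V_1+V_2$ accordingly, with $V_1,V_2$ centered. Let $N_1,N_2$ be independent Gaussian vectors with the means and covariances of $\Xi_1,\Xi_2$. The function $G(z)=\PP(z+N_2\in\cK)$ has bounded derivatives up to order four. Bentkus's theorem for $\Xi_2$, followed by a Taylor expansion in each summand of $\Xi_1$, gives
\[
\tilde\E[V_1\one_\cK(\Xi)]=\tilde\E[V_1G(\Xi_1)]+O(\alpha)=\operatorname{Cov}(V_1,\Xi_1)\cdot\tilde\E\nabla G(\Xi_1)+O(\alpha).
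\]
By Lindeberg replacement, $\tilde\E\nabla G(\Xi_1)$ is within $O(\alpha)$ of the gradient of $z\mapsto\PP(z+N_1+N_2\in\cK)$ at zero. This bounded vector is unchanged when the blocks are exchanged. Adding the two blocks gives $\tilde\E[(V_1+V_2)\one_\cK(\Xi)]=O(|\operatorname{Cov}(V,\Xi)|+\alpha)$, as required.
\end{proof}

We apply the lemma to a cell $A$ and a column $j$ that is \emph{new}, meaning not used on the path to $A$. Let $\xi_i$ list the basis functions of column $j$ at $x_i^j$. Each split of $A$ on $j$ then has $Z^w(\psi)=\theta\cdot\Xi$ for a unit vector $\theta$, where
\begin{equation}\label{eq:a}
a_i=\frac{\delta_iw_i\one_A(x_i)}{\sqrt{\rho n\PP(A)}}.
\end{equation}
By \eqref{eq:flat}, $\alpha\le C\Lambda\eta\le\ell^{-20}$. Two different thresholds give $|\theta\pm\theta'|\ge c$, because each value of the column has probability at least $1/B$.

Call $(X,\delta)$ \emph{regular for $w$} if the following hold for all characters $\chi$ and for $\chi=1$.
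\begin{enumerate}
\item[(R1)] $|Z^w(\chi)|\le C\sqrt\ell$.
\item[(R2)] $|\ip1\chi_\delta-\E\chi|\le C\zeta$ and $|\ip{w^2}\chi_\delta-\E\chi|\le\ell^{-3}$, where $w^2$ is the entrywise square.
\item[(R3)] Every cell of depth less than $D$ has at least $\ell^2$ new columns offering a score of at least $t_+$.
\end{enumerate}
For fixed $w\in\cW$, regularity fails with probability at most $p^{-31}$. Indeed, (R1) and (R2) follow from Bernstein's inequality, \eqref{eq:flat} and a union bound. Condition (R2) implies $||a|^2-1|\le1/\ell$ for every cell. Given $\delta$ and the columns on the path to a cell with this property, the new columns are independent. By Lemma~\ref{lem:column}(i), at least $c\ell^{5/2}$ of them reach $t_+$ in expectation. A Chernoff bound and a union over the $O(p^D)$ cells give (R3).

\subsection{The Ideal Tree on a Fresh Design}

The \emph{ideal tree} $T^*$ is the full tree that picks the split of largest score in each cell, with ties broken in a fixed order. It has a \emph{$\kappa$-tie} if at some node a second split has score within $\kappa$ of the best. For $\|v\|_n=1$ define
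\[
V(g)=\sqrt n\,\ip vg_n,\qquad \Psi=\rho^{-1/2}\sum_{\psi\in T^*}Z(\psi)V(\psi).
\]

\begin{lemma}\label{lem:ideal}
Fix $w\in\cW$.
\begin{enumerate}
\item[(a)] For $0\le\kappa\le1/\ell$, a $\kappa$-tie has probability $\lesssim\kappa+\eta$.
\item[(b)] There is $\gamma(w)\in[\ell,C\ell]$ such that $|\E\Psi-\gamma(w)\ip vw_n|\lesssim\eta$ for every $v$ with $\|v\|_n=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
All variables in this proof are bounded by $p^3$, so events of probability $O(p^{-30})$ contribute negligibly. One such event is irregularity. By Hoeffding's inequality, another is the failure of $\max_\chi|V(\chi)|\le C\sqrt\ell$. Under regularity, every split within $1/\ell$ of the best has score at least $t$.

\emph{Repeated columns.} Suppose a node at depth $d$ has a split of score at least $t$ on a column used by an ancestor. Then there are $d+1$ orthonormal atoms along a path, on at most $d$ columns, all with scores at least $t$. By Lemma~\ref{lem:mgf} with $g=t\sum\pm\psi$ and $g'=0$, this has probability at most $Cp^de^{-(d+1)t^2/2}\lesssim1/p$. Such splits contribute $\lesssim1/p$ in both (a) and (b).

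\emph{Removing a column.} Fix a node position and a column $j$. Grow the ideal tree without column $j$. Let $A$ be its cell at that position, $M$ the best score there, and $a$ the vector \eqref{eq:a}. These do not depend on column $j$. If no ancestor of the node in $T^*$ splits on $j$, then $A$ is also the cell of $T^*$. Regularity implies $M\ge t$ and $||a|^2-1|\le1/\ell$. We condition on $\delta$ and the other columns, subject to these two inequalities, and use Lemma~\ref{lem:column} with $y=t$.

For (a), suppose the second split is on column $j$. Its score is at least $t$, and is within $\kappa$ either of $M$ or of the score of another split on $j$. So $\Xi$ lies in one of $O(1)$ slabs of width $O(\kappa)$. By Lemma~\ref{lem:column}(ii), the probability is $\lesssim(\kappa+\eta)/p$. Now sum over $j$ and the nodes.

For (b), at a node with cell $A$ put $b_i=v_i\one_A(x_i)/\sqrt{n\PP(A)}$ and $W_\psi=Z(\psi)^2/|a|^2$, with $0/0=0$. If $\psi$ splits on a new column, then
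\[
Z(\psi)V(\psi)=(a\cdot b)W_\psi+Z(\psi)V^\perp,
\]
where $V^\perp=\sum_ib_i^\perp\,\theta\cdot\xi_i$ and $b^\perp$ is the part of $b$ orthogonal to $a$. Condition also on the entries of column $j$ in rows outside $A$. For each split on $j$ at an ancestor, $Z$ is then an affine function of $\Xi$. Consider the event that no ancestor splits on $j$ and the node takes a given split on $j$, with a given sign of $Z$. It is an intersection of half-spaces in $\Xi$, and it forces a score of at least $t$. By Lemma~\ref{lem:column}(iii), the expectation of $Z(\psi)V^\perp$ on this event has absolute value $\lesssim\eta/p$. Summing over columns, splits, signs and nodes gives
\begin{equation}\label{eq:Gamma}
\Bigl|\E\Psi-\frac1n\sum_iv_iw_i\,\E\Gamma_i\Bigr|\lesssim\eta,\qquad
\Gamma_i=\sum_{\psi\in T^*}W_\psi\frac{\delta_i\one_{A(\psi)}(x_i)}{\rho\,\PP(A(\psi))},
\end{equation}
where $A(\psi)$ is the cell of $\psi$.

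\emph{Removing a row.} Let $\gamma(w)=\E\sum_{\psi\in T^*}W_\psi$. It lies in $[\ell,C\ell]$ by regularity. Replace $w_i$ by zero, and recompute the tree and the $W_\psi$. The recomputed objects are independent of $(x_i,\delta_i)$, so the recomputed $\Gamma_i$ and $\sum_\psi W_\psi$ have equal expectations. The replacement changes each $Z(\psi)$ and each $|a|^2$ by at most $\kappa_i=C|w_i|/\sqrt{\rho n}$. Under regularity, all old and new $W_\psi$ are $O(\ell)$. If there is also no $2\kappa_i$-tie, the tree is unchanged and each $W_\psi$ moves by $O(\ell\kappa_i)$. By (a),
\[
|\E\Gamma_i-\gamma(w)|\lesssim|w_i|/\sqrt n+\eta .
\]
Insert this in \eqref{eq:Gamma}, and use Cauchy--Schwarz and \eqref{eq:flat}.
\end{proof}

\subsection{Noise Sensitivity}

The next lemma is a quantitative form of the chaos of the location of a maximum; see \citep{chaos} for that phenomenon. For a nonempty set $S$ of columns, let $T_S$ be the set of atoms of $T$ that split on a column of $S$. Define
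\[
Q_S^w=\sum_T\PP_\delta\Bigl(\sum_{\psi\in T_S}Z^w(\psi)^2\ge|T_S|\,t^2\ \text{ and }\ |Z^w(\psi)|\ge t\text{ for all }\psi\in T\setminus T_S\Bigr),
\]
where the sum is over full trees that use every column of $S$. Let $m=\lceil\ell\rceil$. For a cell $A$ of depth less than $D$ and a set $S$ of $m$ new columns, let $P_{A,S}$ be the $\PP_\delta$-probability that every column of $S$ offers a split of $A$ with $|Z^e(\psi)|\ge t$.

\begin{lemma}\label{lem:overlap}
For $w\in\cW$ and $1\le k\le L$,
\[
\E\sum_{|S|=k}(Q^w_S)^2\lesssim q^k,\qquad \E\sum_{A,S}P_{A,S}^2\le Cp^D(4B^2\ell^8q)^m .
\]
\end{lemma}

\begin{proof}
Expand the square using two trees $T,T'$ and two independent subsamples. Let $S'\supseteq S$ be the set of columns they share, and put $k'=|S'|$, $k_1=|T_{S'}|$ and $k_2=|T'_{S'}|$. Then $k_1,k_2\ge k'\ge k$. There are $O(p^{k'+2L-k_1-k_2})$ triples $(S,T,T')$ with these parameters.

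On the event for $T$, the vector of values $Z(\psi)$ has norm at least $t\sqrt{k_1}$ on $T_{S'}$, and at least $t\sqrt{L-k_1}$ on the other atoms. Take $(1/\ell)$-nets of the unit spheres in the spans of these two groups of atoms. For net points $g_1,g_2$ put
\[
g=\frac{t\sqrt{k_1}}{1+\rho}\,g_1+t\sqrt{L-k_1}\,g_2,
\]
and define $g'$ likewise. Let $E=(k_1+k_2)/(1+\rho)+2L-k_1-k_2$. If both events occur, then $Z(g)+Z'(g')\ge(1-1/\ell)t^2E$ for one of at most $\ell^C$ choices of net points.

An atom that splits on a column outside $S'$ is orthogonal to all atoms of the other tree. Only $g_1$ and $g_1'$ therefore contribute to $\ip g{g'}$, and
\[
\|g\|^2+\|g'\|^2+2\rho\ip g{g'}\le t^2E .
\]
By Lemma~\ref{lem:mgf}, the joint probability is $\lesssim p^{-E}$. Multiplying by the number of triples gives $\lesssim p^{k'-(k_1+k_2)/(1+\rho)}\le q^{k'}\le q^k$.

For the second claim there are at most $(2B)^{2m}$ choices of splits and signs for the two subsamples. For each, apply Lemma~\ref{lem:mgf} with $g$ and $g'$ of the form $\frac t{1+\rho}\sum_{j\in S}\pm\psi_j$. The probability is at most $2\exp(-mt^2/(1+\rho))\le2(\ell^8q/p)^m$. Sum over the $O(p^{D+m})$ pairs $(A,S)$.
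\end{proof}

\subsection{The Design Event and the CART Step}

Put $m_0=\lfloor n/\ell^5\rfloor$. Let $\cD$ be the set of designs with the following properties.
\begin{enumerate}
\item[(D1)] $\frac12\|g\|^2\le\|g\|_n^2\le\frac32\|g\|^2$ whenever $g$ combines a constant and at most $m_0$ characters.
\item[(D2)] $\PP_\delta\bigl((X,\delta)\text{ is not regular for }e\bigr)\le p^{-30}$.
\item[(D3)] With $w=e$, each sum in Lemma~\ref{lem:overlap} is at most $\ell^2$ times the bound on its expectation.
\item[(D4)] Fixing one root atom $\phi_j$ for each column, $\sum_j\ip v{\phi_j}_n^2\ge\frac p{2n}\|v\|_n^2$ for all $v\in\R^n$.
\end{enumerate}
Then $\PP(\cD)\ge1-C\ell^{-2}$. For (D1) we use \citep[Theorem 12.31]{foucart}. For $N$ orthonormal functions bounded by $b$, it gives these inequalities for all $k$-term combinations, with probability at least $1-N^{-\log^3N}$, once $n\ge Cb^2k\log^4N$. Properties (D2) and (D3) follow from Markov's inequality. For (D4) we use \citep[Theorem 4.6.1]{vershynin}: a $p\times n$ matrix with independent centered isotropic sub-Gaussian rows has least singular value at least $\sqrt p-C\sqrt n$, with probability at least $1-2\exp(-n)$.

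By duality, (D1) implies that for any $m_0$ or fewer characters and any $v$,
\begin{equation}\label{eq:bessel}
\sum_\chi\ip v\chi_n^2\le\tfrac32\|v\|_n^2 .
\end{equation}
It also implies that for every $g$ in the span of the characters and the constant,
\begin{equation}\label{eq:iso}
\|g\|\le2\|g\|_n+3|g|_1/\sqrt{m_0},\qquad \|g\|_n\le2\|g\|+3|g|_1/\sqrt{m_0}.
\end{equation}
To see this, sort the characters by coefficient size into blocks of $m_0$, and put the constant in the first block. The norms of the later blocks sum to at most $|g|_1/\sqrt{m_0}$. Now apply (D1) to each block.

\begin{lemma}[CART Is Nearly Ideal]\label{lem:cart}
Suppose the first bound in (R2) holds. For any $w\in\R^n$, the CART tree $T$ fitted to $w$ is full. If it chooses $\psi$ in the cell $A$, then every other atom $\psi'$ of $A$ satisfies
\[
|Z(\psi')|\le|Z(\psi)|+C\zeta\bigl(|Z(\psi)|+|Z(\one_A)|\bigr).
\]
With $z=(Z(\psi))_{\psi\in T}$, the fitted function is $(\rho n)^{-1/2}(\tilde z_0+\sum_\psi\tilde z_\psi\psi)$, where
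\[
|\tilde z_0-Z(1)|+|\tilde z-z|\le C\zeta\bigl(|Z(1)|+|z|\bigr).
\]
\end{lemma}

\begin{proof}
On atoms and cell indicators, $\ip\cdot\cdot_\delta$ and $\ip\cdot\cdot$ differ by $O(\zeta)$. In particular, every cell of depth at most $D$ contains kept rows. Orthogonalize $\psi$ against $\one_A$ and normalize it in $\ip\cdot\cdot_\delta$. The result has the form $(1+O(\zeta))\psi+O(\zeta)\one_A$, and CART maximizes the absolute value of $Z$ at this function. This gives the first claim. The fit is least squares on $1$ and the atoms of $T$, whose Gram matrix is $I+O(\zeta)$. This gives the second.
\end{proof}

\subsection{Noise-Like Trees and Corrective Trees}

Fix $X\in\cD$ and $w=e+h\in\cW$. Let $T$ be the CART tree fitted to $w$, let $\hat f$ be the fitted function, and let $u=\hat f-\ip{\hat f}1$ be its population-centered part. Put $\mu(g)=\sqrt{\rho n}\,\ip hg_n$. Let $J$ be the union of the supports of all characters with $|\mu(\chi)|\ge\ell^{-3}$. Since $\frac32\ell^6\omega^2n<m_0$, inequality \eqref{eq:bessel} shows that there are fewer than $m_0$ such characters, and then that
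\[
|J|\le C\ell^6n\|h\|_n^2\le n .
\]
Call $\delta$ \emph{typical} if:
\begin{itemize}
\item $(X,\delta)$ is regular for $e$;
\item $|Z^h(\chi)-\mu(\chi)|\le\ell^{-3}$ for all characters and for $\chi=1$;
\item no cell of depth less than $D$ has $m$ new columns in $J$ that offer a split with $|Z^e(\psi)|\ge t$.
\end{itemize}
Each condition fails with $\PP_\delta$-probability at most $p^{-30}$. This is (D2) for the first, and Hoeffding's inequality for the second. For the third, Cauchy--Schwarz and (D3) give
\[
\sum_A\sum_{S\subseteq J}P_{A,S}\le C\ell p^D(4B^2\ell^8nq)^{m/2}\le p^{-30}.
\]
Let $\cN$ be the event that $\delta$ is typical and $T$ uses no column of $J$. Define
\[
\pi=\E_\delta\bigl[(1+n\|\hat f\|^2)\one_{\cN^c}\bigr].
\]

\begin{lemma}[Dichotomy]\label{lem:dich}
On $\cN$ we have $n\|\hat f\|^2\le C\Lambda$. Moreover,
\begin{gather}
\PP_\delta(\cN,\ T\text{ uses every column of }S)\le Q^e_S,\qquad \|\E_\delta[u\one_\cN]\|^2\lesssim q/n,\label{eq:deloc}\\
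n\,\E_\delta[\ip hu_n\one_{\cN^c}]\ge c\pi/\ell-\Lambda^C\bigl(\|h\|_n\sqrt\Delta+\Delta\bigr).\label{eq:diss}
\end{gather}
\end{lemma}

\begin{proof}
Let $\delta$ be typical. On atoms and cell indicators,
\[
Z^w=Z^e+\mu+O(\ell^{-3}),\qquad Z^e=O(\sqrt\ell),\qquad \mu=O(\omega\sqrt n).
\]
An atom that splits on a column outside $J$ has $\mu(\psi)=O(\ell^{-3})$, whatever its cell. By (R3) and typicality, every cell of depth less than $D$ has such an atom with $|Z^e(\psi)|\ge t_+$. Lemma~\ref{lem:cart} therefore gives
\[
|z_\psi|\ge t_+-O(\ell^{-3})\quad\text{for all }\psi\in T .
\]
Since $\mu(1)=0$, we have $Z^w(1)=O(\sqrt\ell)=O(|z|)$. So $|\tilde z-z|\le C\zeta|z|$ and $1+n\|\hat f\|^2\le C|z|^2/\rho$.

On $\cN$ we get $|z|=O(\sqrt\ell)$, and $|Z^e(\psi)|\ge t$ for all $\psi\in T$. This proves the bound on $\hat f$ and the first part of \eqref{eq:deloc}. The coefficient of a character in $u$ vanishes unless $T$ uses its whole support. Hence $\|\E_\delta[u\one_\cN]\|^2\lesssim n^{-1}\sum_S(Q_S^e)^2\lesssim q/n$.

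For \eqref{eq:diss}, write $\mu_T=(\mu(\psi))_{\psi\in T}$. Then $n\ip hu_n=\tilde z\cdot\mu_T/\rho$ and $|z-\mu_T|\le C_1\sqrt\ell$. We divide $\cN^c$ into three cases.

\emph{Case 1: $\delta$ is typical and $z\cdot\mu_T\ge1$.} If $|z|\ge2C_1\sqrt\ell$, then $z\cdot\mu_T\ge|z|^2/2$. Otherwise $z\cdot\mu_T\ge1\ge c|z|^2/\ell$. Since $|\mu_T|\le C|z|$, replacing $z$ by $\tilde z$ changes the product by $O(\zeta|z|^2)$. Thus $n\ip hu_n\ge c(1+n\|\hat f\|^2)/\ell$.

\emph{Case 2: $\delta$ is typical and $z\cdot\mu_T<1$.} Now $|z|\le2C_1\sqrt\ell$, so $n|\ip hu_n|$ and $n\|\hat f\|^2$ are both $\lesssim1$. Let $S\ne\emptyset$ be the set of columns of $J$ used by $T$. Atoms outside $T_S$ have $|Z^e(\psi)|\ge t$, and together they contribute $O(\ell^{-5/2})$ to $z\cdot\mu_T$. Hence $\sum_{T_S}z_\psi\mu(\psi)\le2$, and
\[
\sum_{T_S}Z^e(\psi)^2\ge\sum_{T_S}\bigl(z_\psi-\mu(\psi)\bigr)^2-1\ge\sum_{T_S}z_\psi^2-5\ge|T_S|\,t^2 .
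\]
By Cauchy--Schwarz and (D3), this case has probability at most
\[
\sum_{\emptyset\ne S\subseteq J}Q_S^e\lesssim\sum_{k=1}^L(|J|q)^{k/2}\lesssim\|h\|_n\sqrt\Delta .
\]

\emph{Case 3: $\delta$ is atypical.} We always have $|\hat f|\le\|w\|_\infty\le\sqrt n$. So this case contributes $O(n^2p^{-30})\le\Delta$ to $\pi$ and to the left side of \eqref{eq:diss}.

Adding the three cases proves \eqref{eq:diss}.
\end{proof}

\subsection{The Drift, Uniformly over Residuals}

The next lemma is Marton's inequality \citep{marton}; see also \citep[Chapter 8]{blm}. We include the proof because we condition on entire designs.

\begin{lemma}\label{lem:marton}
Let $\mathcal B$ be a nonempty set of designs. There is a coupling of $X\sim\PP(\cdot\mid\mathcal B)$ and $X^*\sim\PP$ in which the set $I$ of columns where they differ satisfies
\[
\E\sum_j\bigl[\PP(j\in I\mid X)^2+\PP(j\in I\mid X^*)^2\bigr]\le2\log(1/\PP(\mathcal B)).
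\]
\end{lemma}

\begin{proof}
Generate the columns in order. Let $P_j$ be the unconditioned law of column $j$. Let $g_j$ be the density, relative to $P_j$, of column $j$ of $X$ given the earlier columns of $X$. Couple $g_jP_j$ and $P_j$ maximally. Given the first $j$ columns of either design, its later columns are independent of the first $j$ columns of the other design. So $\PP(j\in I\mid X)$ equals $(1-1/g_j)_+$, evaluated at column $j$ of $X$. Likewise, $\PP(j\in I\mid X^*)$ is a conditional expectation of $(1-g_j)_+$, evaluated at column $j$ of $X^*$. By Jensen's inequality, the left side is at most
\[
\sum_j\E\int\bigl[g_j(1-1/g_j)_+^2+(1-g_j)_+^2\bigr]dP_j\le2\sum_j\E\int(g_j\log g_j-g_j+1)\,dP_j .
\]
The last inequality holds pointwise. The chain rule for relative entropy finishes the proof.
\end{proof}

\begin{lemma}[Uniform Drift]\label{lem:drift}
With probability at least $1-C\ell^{-2}$, we have $X\in\cD$, and for every $w=e+h\in\cW$ there is $\gamma\in[\ell,C\ell]$ such that
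\[
\bigl\|n\,\E_\delta[u\one_\cN]-\gamma w\bigr\|_n\lesssim\sqrt\Delta+\|h\|_n^2+\pi .
\]
\end{lemma}

\begin{proof}
In the norm $\|\cdot\|_n$, take a $p^{-2}$-net inside $\cW$ and a $\frac12$-net of the unit sphere. There are at most $(15p^2)^n\le p^{3n}$ pairs $(w',v)$ of net points. Fix one, and put $\eta=\eta(w')$. Let $\mathcal B$ consist of those $X\in\cD$ for which some $w\in\cW$ with $\|w-w'\|_n\le p^{-2}$ satisfies
\begin{equation}\label{eq:bad}
n\,\E_\delta[\ip vu_n\one_\cN]-\gamma(w')\ip v{w'}_n>\Lambda^{C_2}\bigl(\sqrt{nq}+\eta+\PP_\delta(\cN^c)\bigr).
\end{equation}
We claim that $\PP(\mathcal B)<p^{-4n}$ for a large constant $C_2$. The lemma then follows by a union bound, since $\PP_\delta(\cN^c)\le\pi$ and a norm is at most twice the maximum inner product over a $\frac12$-net.

Suppose the claim is false. Couple $X$ and $X^*$ by Lemma~\ref{lem:marton}, choose $w=w(X)$ satisfying \eqref{eq:bad}, and draw $\delta$ independently. The objects $T,u,\cN$ refer to $(X,w,\delta)$, and $T^*,\Psi$ refer to $(X^*,w',\delta)$. Put $\kappa=C\zeta\sqrt\ell$ with $C$ large. Let $\mathcal A$ be the event that:
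\begin{itemize}
\item $\cN$ holds and $(X^*,\delta)$ is regular for $w'$;
\item neither $T$ nor $T^*$ uses a column of $I$;
\item $T^*$ has no $\kappa$-tie.
\end{itemize}
The probability that the first condition holds and the second fails is at most
\[
\E\sum_{j\in I}\bigl[Q^e_{\{j\}}(X)+Q^{w'}_{\{j\}}(X^*)\bigr]\lesssim\sqrt{nq}.
\]
Here we conditioned on $X$ in the first term and on $X^*$ in the second. We then used Cauchy--Schwarz with Lemma~\ref{lem:marton}, (D3) and Lemma~\ref{lem:overlap}. Together with Lemma~\ref{lem:ideal}(a), this gives
\begin{equation}\label{eq:Ac}
\PP(\mathcal A^c)\lesssim\PP(\cN^c)+\sqrt{nq}+\eta .
\end{equation}

On $\mathcal A$ we have $T=T^*$, by induction from the root. At a common cell, both chosen atoms involve only columns on which the designs agree. Their scores under $(X,w)$ and $(X^*,w')$ therefore differ by at most $Cp^{-2}\sqrt{n/\rho}\le\zeta$. On $\cN$ the error term in Lemma~\ref{lem:cart} is $O(\zeta\sqrt\ell)$. So the CART split is within $\kappa$ of the ideal split, and must equal it. Since $n\ip vu_n=\rho^{-1/2}\sum_\psi\tilde z_\psi V(\psi)$, Lemma~\ref{lem:cart} now gives
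\[
\E\bigl[|n\ip vu_n-\Psi|\one_{\mathcal A}\bigr]\lesssim n^{-1/2},\qquad
\E\bigl[|\Psi|\one_{\mathcal A^c}\bigr]\lesssim\PP(\mathcal A^c)+1/p .
\]
Both bounds use that, on $X^*$, all $Z^{w'}(\chi)$ and $V(\chi)$ are $O(\sqrt\ell)$ outside an event of probability $O(p^{-30})$.

It remains to bound $n\ip vu_n=V(\sqrt n\,u)$ on $\cN\setminus\mathcal A$. There $\sqrt n\,u$ has $O(1)$ nonzero coefficients, each $\lesssim1$. Characters with $|V(\chi)|\le\ell^3$ contribute $\lesssim\PP(\mathcal A^c)$ in expectation. By \eqref{eq:bessel}, there are fewer than $m_0$ other characters, and they satisfy $\sum V(\chi)^2\le\frac32n$. By \eqref{eq:deloc} and (D3), their contribution is
\[
\lesssim\E\sum_{\chi:|V(\chi)|>\ell^3}Q^e_{\operatorname{supp}\chi}\,|V(\chi)|\lesssim\sqrt{nq}.
\]
Combining these bounds with \eqref{eq:Ac} and Lemma~\ref{lem:ideal}(b),
\[
n\,\E[\ip vu_n\one_\cN]-\gamma(w')\ip v{w'}_n\lesssim\sqrt{nq}+\eta+\PP(\cN^c).
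\]
The implied exponent does not depend on $C_2$. For large $C_2$ this contradicts the expectation of \eqref{eq:bad}.
\end{proof}

\subsection{The Trajectory}

Fix a design as in Lemma~\ref{lem:drift}. Since $k_0$ is a stopping time, the subsamples after it are fresh. We restart the clock at $k_0$, so that $K'\in[K/2,K]$ subsampled rounds remain. Note that $\nu K'\le2n\ell$. Let $\E_k$ denote expectation given the past before round $k$.

\emph{The residual keeps its direction.} Write $r_k^\circ=c_kw_k$ with $w_k=e+h_k$, starting from the $c_0$ above. Then $\|h_0\|_n^2\le4\Delta$ and $\bar r_0^2\lesssim\Delta$. Let $\tau$ be the first $k$ with $w_k\notin\cW$, or $K'$ if that is smaller. For $k<\tau$, let $\hat f_k,u_k,\cN_k,\pi_k,\gamma_k$ be the objects attached to $w_k$. Put $\lambda_k=\gamma_k/n$ and $c_{k+1}=(1-\nu\lambda_k)c_k$. The tree fitted to $r_k$ is $\bar r_k+c_k\hat f_k$, so
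\[
h_{k+1}=h_k+\frac{\nu}{1-\nu\lambda_k}\bigl(\lambda_kw_k-u_k^\circ\bigr).
\]
Expand the square. Bound the cross term by Lemma~\ref{lem:drift} and \eqref{eq:diss}, and use $\E_k\|\lambda_kw_k-u_k^\circ\|_n^2\lesssim(1+\pi_k)/n$. This gives
\[
\E_k\|h_{k+1}\|_n^2-\|h_k\|_n^2\le\frac\nu n\Bigl[\Lambda^C\Bigl(\|h_k\|_n\bigl(\sqrt\Delta+\|h_k\|_n^2+\pi_k\bigr)+\Delta+\nu\pi_k\Bigr)-\frac{c\pi_k}{\ell}\Bigr].
\]
We have $\|h_k\|_n\le\omega$ and $\nu\le\omega$. For large $C_0$, Young's inequality therefore yields
\[
\E_k\|h_{k+1}\|_n^2\le\Bigl(1+\frac\nu{n\ell}\Bigr)\|h_k\|_n^2+\frac\nu n\Bigl(\Lambda^{C}\Delta-\frac{c\pi_k}\ell\Bigr).
\]
Since $(1+\nu/(n\ell))^{K'}\le8$, the process
\[
\Bigl(1+\frac\nu{n\ell}\Bigr)^{K'-k}\|h_k\|_n^2+\frac{c\nu}{n\ell}\sum_{l<k}\pi_l+8(K'-k)\frac\nu n\Lambda^C\Delta,
\]
stopped at $\tau$, is a nonnegative supermartingale. Its initial value is $\lesssim\Delta$. Define
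\[
\Sigma=\frac\nu n\sum_{l<\tau}(1+n\|\hat f_l\|^2)\one_{\cN_l^c},
\]
which has the same expectation as $\frac\nu n\sum_{l<\tau}\pi_l$. By the maximal inequality and Markov's inequality, with probability $1-O(\ell^{-2})$,
\begin{equation}\label{eq:small}
\max_{k\le\tau}\|h_k\|_n^2+\frac\nu n\sum_{l<\tau}\pi_l+\Sigma\lesssim\Delta .
\end{equation}
As $\Delta\le\omega^3$, this forces $\tau=K'$.

\emph{The training error vanishes.} We have $\bar r_{k+1}=(1-\nu)\bar r_k-\nu c_k\ip{\hat f_k}1_n$. Jensen's inequality, (D1) and Lemma~\ref{lem:dich} give
\begin{equation}\label{eq:mean}
\bar r_k^2\le\bar r_0^2+C\nu\sum_{l<k}(1-\nu)^{k-1-l}\|\hat f_l\|^2\lesssim\bar r_0^2+\frac1n+\Sigma\lesssim\Delta .
\end{equation}
Also $c_k\le\frac32(1-\nu\ell/n)^k$ and $|\hat f_k|\le\sqrt n$. The same recursion then gives $|\bar r_k|\le2\sqrt n(1-\nu\ell/n)^k$. Hence $\|r_k\|_n\le3\sqrt n\,p^{-\nu k/n}$, and $\|r_{K'}\|_n\le p^{-\ell/3}$.

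\emph{The predictor hardly moves.} Write $F_k-F_0=N_k+G_k$, where $N_k=\nu\sum_{l<k}c_lu_l\one_{\cN_l}$. Split $N_k$, stopped at $\tau$, into its predictable and martingale parts. In either norm, the expected squared norm of the martingale part is $\lesssim\nu^2K'/n\lesssim\Delta$. By Doob's inequality, its norms are $\lesssim\sqrt\Delta$ for all $k$, with probability $1-O(\ell^{-2})$.

By \eqref{eq:deloc}, the predictable part has population norm $\lesssim\nu K'\sqrt{q/n}\lesssim\sqrt\Delta$. On the sample, we evaluate it by Lemma~\ref{lem:drift} and \eqref{eq:small}, using $\nu c_l\lambda_l=c_l-c_{l+1}$. Therefore
\[
\|N_k\|\lesssim\sqrt\Delta,\qquad \|N_k-(c_0-c_k)e\|_n\lesssim\sqrt\Delta .
\]
On the sample we also have
\[
G_k=r_0-r_k-N_k=\bigl[(c_0-c_k)e-N_k\bigr]+c_0h_0-c_kh_k+\bar r_0-\bar r_k .
\]
So $\|G_k\|_n\lesssim\sqrt\Delta$, by \eqref{eq:small} and \eqref{eq:mean}. Up to an additive constant, $G_k=\nu\sum_{l<k}c_lu_l\one_{\cN_l^c}$. Hence
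\[
|G_k|_1\le C\nu\sum_{l<k}\|\hat f_l\|\one_{\cN_l^c}\le C\sqrt n\,\Sigma\lesssim\sqrt n\,\Delta .
\]
By \eqref{eq:iso}, $\|G_k\|\lesssim\sqrt\Delta$. Thus $\|F_k-F_0\|\lesssim\sqrt\Delta$, which proves (ii) for all subsampled rounds.

\subsection{The Full-Sample Rounds}\label{app:polish}

When all rows are kept, the fitted tree $f$ is an orthogonal projection of the residual $r$. The next residual $r'$ thus satisfies $\|r'\|_n^2=\|r\|_n^2-\nu(2-\nu)\|f\|_n^2$. By (D4) applied to $r^\circ$, and by (D1), the mean and the root split already give $\|f\|_n^2\ge\|r\|_n^2/(3n)$. So the residual tends to zero, and
\[
\|r\|_n-\|r'\|_n\ge\frac{\nu\|f\|_n^2}{2\|r\|_n}\ge\frac{\nu\|f\|}{5\sqrt n}.
\]
Return to the original clock. Summing this bound shows that $F_k$ converges to an interpolant, and that
\[
\|F_k-F_K\|\le5\sqrt n\,p^{-\ell/3}\le\sqrt\Delta\qquad\text{for }K\le k\le\infty .
\]
This completes the proof of Theorem~\ref{thm:main}. \qed

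\section{Full Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

We keep the conventions of Appendix~\ref{app:main}, and constants may now depend on $R$. Put $g_k=f^*-F_k$. We will find $k\le n/\nu$ with $\|g_k\|^2+\|g_k\|_n^2\lesssim\mathfrak m$. Theorem~\ref{thm:main} then applies with $\Delta=\Lambda^{C}(\mathfrak m+nq)$.

Work on $\cD$. By (D2) and $n/\nu\le p^{11}$, we may assume that the first $\lceil n/\nu\rceil$ subsamples are all regular for $e$. Consider one of these rounds, with residual $r=\epsilon+g$, tree $T$ and fitted function $f$. Put $\kappa(g)=\zeta(1+\|g\|+|g|_1)$. By (R1) and (R2), $\ip r\chi_\delta=\ip g\chi+O(\kappa(g))$ for $\chi=1$ and for characters on at most $D$ coordinates.

Let $P_T$ be the population projection onto the functions that are constant on the leaves of $T$, and let $\beta_T=\|P_Tg\|$. By Lemma~\ref{lem:cart}, each chosen atom $\psi$ and each other atom $\psi'$ of its cell satisfy
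\begin{equation}\label{eq:pop}
|\ip g{\psi'}|\le|\ip g\psi|+C\kappa(g),\qquad\text{and}\qquad \|f-P_Tg\|\le C\kappa(g).
\end{equation}
If $\beta_T$ exceeds a large constant multiple of $\kappa(g)$, expanding the square gives
\begin{equation}\label{eq:descent}
\|f\|\le2\beta_T,\qquad \|g-\nu f\|^2\le\|g\|^2-\nu \beta_T^2 .
\end{equation}

\paragraph{Case (a).} For a cell $A$, let $U_d(A)$ be the sum of the $d$ largest values of $\ip g\psi^2$ over its atoms, with $U_0=0$. Suppose $T$ splits $A$ into $A_1,A_2$ with atom $\psi_A$. For any other column $j$ available in $A$, the atom $\psi_{A,j}$ is a combination of $\psi_{A_1,j}$ and $\psi_{A_2,j}$ whose squared coefficients sum to one. Hence
\[
\ip g{\psi_{A,j}}^2\le\ip g{\psi_{A_1,j}}^2+\ip g{\psi_{A_2,j}}^2 .
\]
Among the best $d$ atoms of $A$, set aside $\psi_A$ if it is present, and any one atom otherwise. Bound that atom by \eqref{eq:pop} and the rest by the last display. This gives
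\[
U_d(A)\le\bigl(|\ip g{\psi_A}|+C\kappa(g)\bigr)^2+U_{d-1}(A_1)+U_{d-1}(A_2).
\]
Iterating, $U_D(\text{root})^{1/2}\le \beta_T+C\kappa(g)$.

Let $\Pi g=\sum_jb_j\phi_j$ be the projection of $g$ onto the convex set of linear functions with $\sum_j|b_j|\le R$. It is obtained by soft thresholding, so $|b_j|\le|\ip g{\phi_j}|$. Now $\|P_T\Pi g\|^2$ is the expected sum of $b_j^2$ over the $D$ distinct columns on the path of a random point. It is therefore at most $U_D(\text{root})$. Consequently
\[
\ip{g-\Pi g}{P_Tg}\ge \beta_T\bigl(\beta_T-\|P_T\Pi g\|\bigr)\ge-C\kappa(g)\beta_T .
\]
The difference $f-P_Tg$ lies in the range of $P_T$. So whenever \eqref{eq:descent} applies,
\begin{equation}\label{eq:ball}
\ip{g-\Pi g}f\ge-C\kappa(g)\beta_T .
\end{equation}

Put $\kappa=\zeta\ell^2$, and stop at the first $k$ with $\|g_k\|^2\le\kappa\ell^3$. Write $a_k=\beta_{T_k}$, $d_k=\|g_k-\Pi g_k\|$ and $M_k=\nu\sum_{l<k}a_l$. We show by induction that in every round before stopping, \eqref{eq:descent} holds and
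\[
a_k\ge\|g_k\|^2/(8R),\qquad d_{k+1}^2\le d_k^2+C\nu\kappa a_k .
\]
Assume this for the earlier rounds. Then $\kappa\ell^3<\|g_k\|^2\le R^2\exp(-M_k/(8R))$, so $M_k\le C\ell$. Hence $|g_k|_1\le C\ell$ and $\kappa(g_k)\le\kappa$. Since $d_0=0$, also $d_k^2\le C\kappa\ell\le\|g_k\|^2/4$. Therefore
\[
\tfrac14\|g_k\|^2\le\|\Pi g_k\|^2\le R\max_j|\ip{g_k}{\phi_j}|\le R(a_k+C\kappa).
\]
This gives $a_k\ge\|g_k\|^2/(8R)\ge\kappa\ell^3/(8R)$, and hence \eqref{eq:descent}. Finally, $d_{k+1}\le\|g_k-\nu f-\Pi g_k\|$. Expand the square, and use \eqref{eq:ball} and $\nu a_k\le R/n\le\kappa$. This completes the induction.

Each round before stopping adds at least $\nu\kappa$ to $M_k\le C\ell$, so we stop within $n/\nu$ rounds. At that time $\|g_k\|^2\lesssim n^{-1/2}$ and $|g_k|_1\le C\ell$. By \eqref{eq:iso}, also $\|g_k\|_n^2\lesssim n^{-1/2}$.

\paragraph{Case (b).} This is a coherence argument of the kind used in \citep{tropp}. Let $g'=g-\ip g1$, and stop at the first $k$ with $\|g_k'\|\le\ell\zeta\sqrt s$. Suppose that, before stopping, $g=g_k$ is additive in the relevant coordinates and $\|g\|\le R$. Since $s\zeta\le1/\ell$,
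\[
\kappa(g)\le C\zeta\bigl(1+\sqrt s\,\|g'\|\bigr)\le\frac{C\|g'\|}{\ell\sqrt s}.
\]
Some component of $g'$ has norm at least $\|g'\|/\sqrt s$. Differences of consecutive threshold indicators isolate each value of that coordinate, so some root atom has $|\ip g\psi|\ge c\|g'\|/\sqrt s$. Atoms on irrelevant columns have $\ip g\psi=0$. By \eqref{eq:pop}, the stump splits on a relevant column and $\beta_T\ge c\|g\|/\sqrt s$. By \eqref{eq:descent}, $\|g_{k+1}\|^2\le(1-c\nu/s)\|g_k\|^2$.

The induction thus continues, and we stop within $Cs\ell/\nu\le n/\nu$ rounds. The mean satisfies $\ip{g_0}1=0$ and $\ip{g_{k+1}}1=(1-\nu)\ip{g_k}1+O(\nu\zeta\sqrt s)$, so it remains $O(\zeta\sqrt s)$. At the stopping time, $\|g_k\|^2\lesssim s/n$. By (D1), the same holds for $\|g_k\|_n^2$.

\paragraph{Case (c).} Write $g_k=(1-\nu)^kf^*+v_k$, and stop at the first $k$ with $(1-\nu)^k\le\zeta\ell^2$. Up to that time $\nu k\le\ell$. We show by induction that $\|v_k\|\le C\zeta\nu k$ and $|v_k|_1\le C'\zeta\ell\nu k\le1$.

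Under these bounds, $\kappa(g_k)=O(\zeta)$. In a cell where $f^*$ is not constant, some atom has $|\ip{g_k}\psi|\ge\zeta\ell^2/R-O(\zeta\ell)$. Atoms on irrelevant columns have $|\ip{g_k}\psi|=O(\zeta\ell)$. By \eqref{eq:pop}, every such cell is split on a relevant column. There are at most $D$ relevant columns, all binary, so $P_Tf^*=f^*$. Hence
\[
v_{k+1}=(I-\nu P_T)v_k-\nu(f-P_Tg_k).
\]
This increases $\|v_k\|$ by at most $O(\nu\zeta)$ and $|v_k|_1$ by at most $O(\nu\zeta\ell)$, which completes the induction. At the stopping time, $\|g_k\|+|g_k|_1\le C\zeta\ell^2$. Inequality \eqref{eq:iso} finishes the proof. \qed

\section{Full Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\sigma=1$, and use the notation of Appendix~\ref{app:main} with $\rho=1$. Lemmas~\ref{lem:mgf} and~\ref{lem:column} and the properties (R1), (R2), (D1) and (D4) do not use the bound on $nq$. They therefore remain available.

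\paragraph{Part (a).} With probability $1-O(1/p)$, we have $\|\epsilon\|_n\ge0.9$ and $|\ip\epsilon\chi_n|\le C\sqrt{\ell/n}$ for all characters and for $\chi=1$. The function $F$ has at most $C\min(N,p^D)$ nonzero coefficients. Hence
\[
\tfrac13\le\|\epsilon\|_n\bigl(\|\epsilon\|_n-\tfrac12\bigr)\le\ip\epsilon F_n\le C\|F\|\sqrt{\min(N,p^D)\,\ell/n}.
\]

\paragraph{Part (b).} Write $Z=Z^e$, and define $b\ge1$ by $p\exp(-b^2/2)=n\ell$. By Lemma~\ref{lem:column}(i) and a Chernoff bound, at least $n$ columns have a root atom with $|Z(\psi)|\ge b$. Let $S_0$ be the set of columns having a root atom with $|Z(\psi)|\ge(1-2/\ell)b$. By Lemma~\ref{lem:mgf} and Markov's inequality, $|S_0|\le n\ell^4$. Both statements hold with probability $1-O(\ell^{-2})$.

Let $u_l$ be the population-centered stump fitted to $r_l$, and let $M_k=\nu\sum_{l<k}\|u_l\|$. By Appendix~\ref{app:polish} the residual tends to zero, so $Z(F_k)\to c_0\sqrt n$. Also $Z(F_k)\le C\sqrt\ell\,M_k$, by (R1). Hence there is a first $k$ with $M_k\ge\omega\sqrt n$. We may assume that $\|F_l\|\le\omega$ for all $l<k$, since otherwise the claim already holds.

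For $l<k$, \eqref{eq:iso} gives $\|F_l\|_n\le\ell^3\omega$. By \eqref{eq:bessel}, fewer than $n$ characters have $\sqrt n\,|\ip{F_l^\circ}\chi_n|\ge\ell^{-3}$. Since $r_l^\circ=c_0e-F_l^\circ$, some root atom satisfies $\sqrt n\,|\ip{r_l^\circ}\psi_n|\ge c_0b-O(\ell^{-3})$. By (R2) and the greedy choice,
\[
\|u_l^\circ\|_n=(1+O(\zeta))\|u_l\|,\qquad \sqrt n\,\|u_l^\circ\|_n\ge c_0b-O(\ell^{-3}).
\]
Moreover,
\[
2c_0\ip e{F_k}_n\ge\|r_0^\circ\|_n^2-\|r_k^\circ\|_n^2=\nu(2-\nu)\sum_{l<k}\|u_l^\circ\|_n^2 .
\]
Combining the two displays gives $Z(F_k)\ge(1-\nu/2)(1-\ell^{-2})\,bM_k$.

If $\nu\le1/\ell$, take $S=S_0$. Stumps on other columns contribute at most $(1-2/\ell)bM_k$ to $Z(F_k)$. If $\nu>1/\ell$, let $S$ be the set of all columns used, so that $|S|\le k\le1+C\omega n/\nu\le n\ell$. In both cases, the projection $F^S$ of $F_k$ onto the centered functions of single columns in $S$ satisfies $Z(F^S)\ge M_k/\ell$. By (R1) and Cauchy--Schwarz,
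\[
\omega\sqrt n/\ell\le Z(F^S)\le C\sqrt{n\ell^5}\,\|F_k\| .
\]
Hence $\cE(F_k)\ge\ell^{-C}$. \qed

\end{document}
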